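\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EF}{E_\mathrm{FA}}
\newcommand{\EM}{E_\mathrm{MD}}
\newcommand{\Wo}{W_{\emptyset}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{A Normal Approximation for Joint Detection and Decoding on the Binary-Input AWGN Channel with Exponentially Small Detection Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receiver in a slotted asynchronous system must decide whether a packet is present and, if so, decode it. We determine how many messages can be sent in this way over the binary-input additive white Gaussian noise channel when the false alarm and missed detection rates decay with prescribed positive exponents. For every signal-to-noise ratio, every strictly feasible pair of exponents and every fixed inclusive error rate $\epsilon$, the optimum over all codes and receivers is $\ln M^*=nC-\sqrt{nV}Q^{-1}(\epsilon)+O(\ln n)$. Here $C$ and $V$ are the mutual information and the conditional information variance of one explicitly given input distribution. The expansion is attained by a linear-time detector that knows neither the codebook nor the decoder. Whenever $C$ is below the synchronous capacity, two common designs fall short. A preamble costs a number of nats proportional to its length, up to the logarithmic term, whatever the receiver. Decoder-aided detection, which thresholds the likelihood of the most likely codeword, loses a number of nats proportional to $n$, whatever the codebook.
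\end{abstract}

\section{Introduction}

Devices that transmit sporadically leave most time slots empty, so their packets have to be told apart from noise. A preamble does this at the expense of channel uses. Joint detection and decoding (JDD) lets the payload serve both purposes. The two purposes make opposite demands on the code: decoding favors codewords that are far apart, and detection favors codewords that resemble each other. For synchronous transmission, the normal approximation \cite{ppv} gives the best possible code size up to a logarithmic term. We derive its counterpart for JDD.

The underlying model of asynchronism is due to \cite{tcw09}. Its slotted version is studied in \cite{wangthesis,wang11}. There, the best false alarm exponent is found when missed detections are only required to vanish, while inner and outer bounds are given when both exponents are positive. Detection from a preamble alone is shown to be suboptimal in \cite{wang11,tcw13}. The optimal receiver for a given code and its exact random coding exponents are derived in \cite{wm14}, and simplified rules are analyzed in \cite{wm17}. Second-order expansions for asynchronous channels appear in \cite{pol13,li17}, but they do not constrain missed detections separately from decoding errors.

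Finite-blocklength bounds with all three constraints are given in \cite{lancho}, where skewed inputs are found to help on the binary-input additive white Gaussian noise (BI-AWGN) channel. The converse of \cite{lancho} contains an optimization over all input distributions of length $n$. It is evaluated only for independent and identically distributed (i.i.d.) ensembles or after dropping the detection constraints, and its tightness for exponentially small error rates is left open. Our starting point is the work of Oberm\"uller, Clausius, R\"ubenacke and ten Brink \cite{source}. They bound the required blocklength and analyze hybrid preamble and energy detection (HyPED) and decoder-aided detection (DAD), of which DAD performs best in their examples. They ask for bounds on optimal JDD and for a converse on the rate of DAD.

We address both questions for the BI-AWGN channel with positive false alarm and missed detection exponents. The results are the following.
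\begin{itemize}
\item We find the optimal $\ln M$ over all codes and receivers up to $O(\ln n)$ (Theorem~\ref{thm:main}). A detector that ignores the codebook suffices.
\item When detection limits the rate, a preamble of length $n_\mathrm{p}$ lowers this expansion by a term proportional to $n_\mathrm{p}$, even with the optimal receiver (Theorem~\ref{thm:pre}).
\item In the same regime, the best rate of DAD over all codebooks is strictly below the optimal rate (Theorem~\ref{thm:dad}).
\end{itemize}
The achievability part uses constant composition codes, as in \cite{wang11,wm14}, together with standard estimates. The new part is the converse. From one received word we simulate a chain of words that leads from pure noise to a packet, and we examine the point at which the detector changes its decision. A convexity property in the spirit of Mrs.\ Gerber's lemma \cite{wz} then forces the symbols of a good code to have one particular bias.

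\paragraph*{Notation}
Logarithms are natural and rates are in nats. Vectors are bold, random variables are capitalized, and $Y^{i}=(Y_1,\dots,Y_i)$. We write $N$ for a standard normal variable, $Q$ for its tail function and $D(\cdot\Vert\cdot)$ for relative entropy. The positive constants $c$ (small) and $K$ (large) may change from line to line. They and the constants in $O(\cdot)$ depend only on the noise variance and the two exponents, never on the code.

\section{Preliminaries}

\subsection{System Model and Performance Metrics}

In a slot of length $n$, the transmitter either sends one of $M$ equally likely codewords $\mathbf{x}_m\in\{\pm1\}^n$ or is idle and sends $\mathbf{0}$. The channel adds Gaussian noise of variance $\sigma^2$. We put $\tau=1/\sigma^2=2E_\mathrm{S}/N_0$ and multiply the output by $\tau$. The output densities are then $\Wo=\mathcal N(0,\tau)$ in an empty slot and
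\[
W_x(y)=\Wo(y)\,e^{xy-\tau/2},\qquad\text{i.e.,}\quad W_x=\mathcal N(\tau x,\tau),\quad x=\pm1 .
\]
The receiver \emph{accepts} $\mathbf y$ if it lies in a set $\mathcal A\subseteq\mathbb R^n$, and then it outputs a message. Otherwise it \emph{rejects} $\mathbf y$. The false alarm rate $P_\mathrm{FA}$ is the probability of accepting an empty slot. The missed detection rate $P_\mathrm{MD}$ is the probability of rejecting a packet. The inclusive error rate $P_\mathrm{IE}$ is the probability that a packet is rejected or decoded wrongly. The last two are averaged over the messages.

Let $M^*(n,\epsilon)$ be the largest $M$ for which some code and receiver satisfy
\begin{equation}\label{eq:req}
P_\mathrm{FA}\le e^{-n\EF},\qquad P_\mathrm{MD}\le e^{-n\EM}
\end{equation}
and $P_\mathrm{IE}\le\epsilon$. Throughout the paper we assume
\begin{equation}\label{eq:feas}
\EF>0,\qquad \EM>0,\qquad \sqrt{\EF}+\sqrt{\EM}<\sqrt{\tau/2}.
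\end{equation}
If the last inequality is strictly reversed, no code satisfies \eqref{eq:req} for large $n$ \cite[Th.~1]{source}.

\subsection{Detection Rules}

DAD \cite{wm17,source} compares the likelihood of the most likely codeword with that of noise. It accepts if
\begin{equation}\label{eq:dad}
\max_m \mathbf{x}_m^\mathrm{T}\mathbf y\ge\gamma .
\end{equation}
The \emph{blind} rule with offset $\theta$ accepts if
\begin{equation}\label{eq:blind}
\sum_{i=1}^n\ln\cosh(y_i+\theta)\ge\gamma .
\end{equation}
For $\theta=0$ this is the payload statistic of HyPED \cite{source}. For $\theta=\artanh b$ it is the likelihood ratio test for i.i.d.\ symbols of mean $b$, as used in \cite{lancho}. For skewed codes we will need a larger offset.

\subsection{Skewed Inputs and Tilted Channels}

An input with \emph{bias} $b\in[-1,1]$ has distribution $P_b(x)=(1+bx)/2$ and output density $p_b=\sum_xP_b(x)W_x$. Let
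\[
\imath_b(x,y)=\ln\frac{W_x(y)}{p_b(y)}=xy-\ln(\cosh y+b\sinh y),\qquad
I(b)=\E\,\imath_b(X,Y),\qquad V(b)=\E\operatorname{Var}[\imath_b(X,Y)\mid X].
\]
The usual formula for the derivative of mutual information gives, for $P_b(x)>0$,
\begin{equation}\label{eq:Db}
D_b(x)\triangleq D(W_x\Vert p_b)=I(b)+I'(b)(x-b).
\end{equation}

For $\alpha\in(0,1]$, define
\[
\Phi(\theta)=\frac1\alpha\ln\E\cosh^\alpha(\theta+\sqrt\tau N).
\]
This function is even, $\Phi''>0$, and $\Phi'$ maps $\mathbb R$ onto $(-1,1)$. For $|b|<1$, let $\theta$ solve $\Phi'(\theta)=b$, let $h=\artanh b$, and put
\begin{equation}\label{eq:G}
G_\alpha(b)=\alpha\Big[\frac\tau2+(\theta-h)b-\Phi(\theta)+\ln\cosh h\Big],
\qquad\text{so that}\quad G_\alpha'(b)=\alpha(\theta-h).
\end{equation}
The function $G_\alpha$ is even and extends continuously to $G_\alpha(\pm1)=\alpha(1-\alpha)\tau/2$. We have $G_1=0$ and set $G_0=0$.

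With the pair $(\alpha,b)$ we associate a \emph{tilted channel} $T$ and a density $q$:
\begin{equation}\label{eq:T}
T(z|x)=\frac{W_x(z)\cosh^{\alpha-1}(z+\theta)}{\Omega_x},\qquad
q(z)=\Wo(z)\cosh^\alpha(z+\theta)\,e^{-\alpha\Phi(\theta)} .
\end{equation}
Since $e^{xs}=(1+x\tanh s)\cosh s$, the normalizing constant is
\begin{equation}\label{eq:Om}
\Omega_x=\E\cosh^{\alpha-1}(\theta+\tau x+\sqrt\tau N)=(1+xb)\,e^{\alpha\Phi(\theta)-x\theta-\tau/2}.
\end{equation}
In the remaining cases, $\alpha=0$ or $|b|=1$, we set $T(\cdot|x)=q=\mathcal N(\alpha b\tau,\tau)$. Finally, let $\lambda_0(z)=\ln(q(z)/\Wo(z))$ and $\lambda_1(x,z)=\ln(T(z|x)/W_x(z))$.

\begin{lem}\label{lem:tilt}
Let $\alpha\in[0,1]$, $b\in[-1,1]$ and $P_b(x)>0$.
\begin{enumerate}
\item[(i)] The input $P_b$ induces the output $q$ on $T$. For all $z$,
\[
\alpha\lambda_1(x,z)+(1-\alpha)\lambda_0(z)=g_{\alpha,b}(x)\triangleq G_\alpha(b)+G_\alpha'(b)(x-b).
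\]
Moreover, $g_{\alpha,b}(x)\le\alpha(1-\alpha)\tau/2$ and $G_\alpha(b)\ge0$.
\item[(ii)] Both $|\lambda_0(z)|$ and $|\lambda_1(x,z)|$ are at most $K+|z|$.
\item[(iii)] $T$ is a degraded version of $W$. That is, one Markov kernel maps $W_{+1}$ to $T(\cdot|{+1})$ and $W_{-1}$ to $T(\cdot|{-1})$. For fixed $\alpha$, it can be chosen measurably in $b$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
The identities in (i) follow by substituting \eqref{eq:Om} and $\ln(1+xb)=xh-\ln\cosh h$. The cases $\alpha=0$ and $|b|=1$ are immediate. We can rewrite the second identity as $e^{g}W_x^\alpha \Wo^{1-\alpha}=T(\cdot|x)^\alpha q^{1-\alpha}$. Integrating and applying H\"older's inequality gives the bound on $g$. Averaging the identity over $P_b(x)T(z|x)$ shows that $G_\alpha(b)$ is a convex combination of relative entropies.

For (ii), each $\lambda$ is $1$-Lipschitz in $z$, and $e^\lambda$ has mean one under $\Wo$ or $W_x$. This bounds its value at $z=0$.

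For (iii), it suffices to treat \eqref{eq:T}. We use the following theorem of Gopi, Lee and Liu \cite[Th.~4.1]{gll}. If two densities are $\mu$-strongly log-concave and their log-ratio is $L$-Lipschitz, then testing between them is, at every level, at least as hard as testing $\mathcal N(0,1)$ against $\mathcal N(L/\sqrt\mu,1)$. For $T(\cdot|{\pm1})$ we have $\mu=1/\tau$ and $L=2$. The Gaussian pair is therefore equivalent to $(W_{-1},W_{+1})$, and Blackwell's theorem for dichotomies \cite{blackwell} provides the kernel. For uniform $X$, the laws of the corresponding Markov chains $X-Y-Z$ form a nonempty weakly compact set with closed graph in $b$. Hence a measurable selection exists.
\end{IEEEproof}

\section{Optimal Joint Detection and Decoding and its Bounds}

\subsection{Normal Approximation}

Put $e(\alpha)=\alpha\EM+(1-\alpha)\EF$ and define
\begin{equation}\label{eq:bstar}
b^*=\min\Big\{b\in[0,1]:\ \max_{\alpha\in[0,1]}\big[G_\alpha(b)-e(\alpha)\big]\ge0\Big\},\qquad C=I(b^*),\qquad V=V(b^*).
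\end{equation}
We have
\begin{equation}\label{eq:minalpha}
\min_{0<\alpha<1}\frac{e(\alpha)}{\alpha(1-\alpha)}=\big(\sqrt{\EF}+\sqrt{\EM}\big)^2 .
\end{equation}
Thus \eqref{eq:feas} implies $b^*<1$, and hence $C,V>0$. Any maximizer $\alpha^*$ in \eqref{eq:bstar} at $b=b^*$ lies in $(0,1)$.

We call the system \emph{detection-limited} if $b^*>0$, i.e., if $C$ is below the synchronous capacity $I(0)$. In this case, continuity gives
\begin{equation}\label{eq:tight}
G_\alpha(b^*)\le e(\alpha)\quad\text{for all }\alpha\in[0,1],\quad\text{with equality at }\alpha^*.
\end{equation}

\begin{thm}\label{thm:main}
Assume \eqref{eq:feas}. There are constants $c,K,n_0$, depending only on $\tau,\EF,\EM$, with the following property. If $n\ge n_0$ and $\epsilon\in(0,1)$ satisfy $t\triangleq\ln\frac{n}{\epsilon(1-\epsilon)}\le cn$, then
\[
\Big|\ln M^*(n,\epsilon)-nC+\sqrt{nV}\,Q^{-1}(\epsilon)\Big|\le Kt .
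\]
The lower bound is attained by a constant composition code with the blind rule \eqref{eq:blind}.
\end{thm}

For fixed $\epsilon$ the remainder is $O(\ln n)$. It remains negligible against the second term whenever $\epsilon\to0$ subexponentially.

The proof takes up the rest of this section. We let $n$ be large and $\ln n\le t\le cn$, with $c\le\min\{\EF,\EM\}$. An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $Ke^{-t}$.

Both directions involve the same sum of independent variables. Let $(N_l^+)_{l\ge1}$ and $(N_l^-)_{l\ge1}$ be independent i.i.d.\ standard normal sequences. With $k_+=\lceil n(1+b^*)/2\rceil$ and $k_-=n-k_+$, put
\[
S_x(k)=\sum_{l=1}^k\big[\imath_{b^*}(x,\tau x+\sqrt\tau N_l^x)-D_{b^*}(x)\big],\qquad S=S_+(k_+)+S_-(k_-).
\]
The summands are Lipschitz functions of Gaussian variables, so they are sub-Gaussian. By \cite{kmt}, a sum of $k$ centered i.i.d.\ variables with exponential moments can be coupled to a centered Gaussian of equal variance so that they differ by more than $K\ln k+s$ with probability at most $Ke^{-cs}$. Since $\operatorname{Var}S=nV+O(1)$, we obtain
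\begin{equation}\label{eq:kmt}
S=\sqrt{nV}\,N+O(t)\quad\text{w.h.p.}
\end{equation}
The normal density at $Q^{-1}(s)$ is at least $c\,s(1-s)$. For the value of $t$ in Theorem~\ref{thm:main}, this gives
\begin{equation}\label{eq:quant}
Q^{-1}(\epsilon\pm Ke^{-t})=Q^{-1}(\epsilon)+O(1/n).
\end{equation}

\subsection{Achievability Bound for Blind Detection}

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $\alpha=\alpha^*$, let $\theta$ belong to $(\alpha,b^*)$, and use \eqref{eq:blind} with $\gamma=n\Phi(\theta)+n\EF/\alpha$. The Chernoff bound gives
\[
P_\mathrm{FA}\le e^{-\alpha\gamma+n\alpha\Phi(\theta)}=e^{-n\EF}.
\]
Take any word $\mathbf x$ with exactly $k_+$ symbols $+1$. It is rejected with probability at most $e^{(1-\alpha)\gamma}\prod_i\Omega_{x_i}$. By \eqref{eq:Om}, $\alpha$ times the logarithm of this bound equals
\[
n(1-\alpha)\EF-\sum_i g_{\alpha,b^*}(x_i)\le n(1-\alpha)\EF-nG_\alpha(b^*)\le-n\alpha\EM .
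\]
Here we used $\sum_i(x_i-b^*)\ge0$ and $G'_\alpha(b^*)\ge0$ (Lemma~\ref{lem:mgl} below). Thus every code of this composition satisfies \eqref{eq:req}.

Draw $M$ codewords independently and uniformly from this composition class. The class has probability at least $1/(Kn)$ under $P_{b^*}^n$, so the average output density is at most $Kn\,p_{b^*}^n$. Decode to the unique codeword with $\sum_i\imath_{b^*}(x_i,y_i)>\ln M+2t$. A given wrong codeword passes this test with probability at most $Kn\,e^{-2t}/M$. For the transmitted codeword, the sum is distributed as $nC+S+O(1)$. By \eqref{eq:kmt}, some code therefore has
\[
P_\mathrm{IE}\le Q\Big(\frac{nC-\ln M-Kt}{\sqrt{nV}}\Big)+Ke^{-t},
\]
where the last term also covers $P_\mathrm{MD}$. The claim follows from \eqref{eq:quant}.
\end{IEEEproof}

\subsection{Trade-off Between Information and Detectability}

A code could use different biases in different positions. HyPED, for example, combines $b=1$ with $b=0$. The next lemma shows that $G_\alpha$ is a strictly concave function of $I$, which will imply that such mixing is harmful. A related curvature criterion, for a sensing problem with fading, appears in \cite{geng}.

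\begin{lem}\label{lem:mgl}
Let $\alpha\in(0,1)$ and $\rho=1-\alpha$. On $0<b<1$, both $-I'$ and $G_\alpha'$ lie in $(0,\tau]$, and
\[
r(b)=\frac{G_\alpha'(b)}{-\alpha I'(b)}\qquad\text{satisfies}\qquad r'(b)<0\quad\text{and}\quad \rho<r(b)\le\frac{\rho}{1-\rho j(b)} .
\]
Here $j(b)=-(1-b^2)I''(b)$ lies in $(0,1)$ and decreases to $0$ as $b\to1$.
\end{lem}

\begin{IEEEproof}
We let $\tau$ vary and apply a maximum principle. Write $b=\tanh h$ and $v=1-b^2$, and put $u=-I'(b)$ and $w=\theta-h$. Then $r=w/u$ and $j=u_h$. In this proof, the subscripts $h,v,\tau,\theta,\mu$ denote partial derivatives.

\emph{Step 1: the mutual information.}
Let $Y\sim p_0$ and $\omega=1/(1+v\sinh^2Y)$. Let $J$ be the minimum mean square error in estimating an input of bias $b$ from the channel output. From $p_b(y)=p_0(y)(1+b\tanh y)$ and the symmetry of $p_0$, we obtain
\[
u=\E[\tanh Y\,\artanh(b\tanh Y)],\qquad j=1-\E\omega,\qquad J=v\,\E\omega .
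\]
This gives the claims about $j$. Since $v\omega_v=-\omega(1-\omega)$,
\begin{equation}\label{eq:jv}
0<vj_v=\E[\omega(1-\omega)]\le j(1-j),\qquad J_v=\E\omega^2=1-j-vj_v .
\end{equation}
The relation $I_\tau=J/2$ of \cite{gsv} and $u=2bI_v$ yield $u_\tau=bJ_v$.

The quantity $-vJ_{vv}/J_v$ is twice the mean of $1-\omega$ under the density proportional to $\omega^2\cosh(y)\,e^{-y^2/2\tau}$. The function $1-\omega$ increases with $|y|$, and these densities have a monotone likelihood ratio in $|y|$. Hence $-J_{vv}/J_v$ is positive and increases with $\tau$. Integrating $I_\tau=J/2$ from $0$ to $\tau$ gives
\begin{equation}\label{eq:curv}
0\le -I_{vv}/I_v\le-J_{vv}/J_v .
\end{equation}

\emph{Step 2: bounds and boundary values.}
For $s\in\mathbb R$ and $Y_s\sim\mathcal N(s,\tau)$, let
\[
\psi_\rho(s)=\frac{\E[\tanh Y_s\,\cosh^{-\rho}Y_s]}{\E\cosh^{-\rho}Y_s}.
\]
By \eqref{eq:Om} we have $2w=\ln(\Omega_{-1}/\Omega_{+1})$, and by \eqref{eq:Db} we have $2u=D_b(-1)-D_b(+1)$. Therefore
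\begin{equation}\label{eq:wu}
w=\frac\rho2\int_{\theta-\tau}^{\theta+\tau}\psi_\rho(s)\,ds,\qquad
u=\frac12\int_{h-\tau}^{h+\tau}\psi_0(s)\,ds .
\end{equation}
Both integrands are odd. For $s>0$, the conditional mean of $\tanh Y_s$ given $|Y_s|$ is $\tanh|Y_s|\tanh(s|Y_s|/\tau)$. It increases with $|Y_s|$, while $\cosh^{-\rho}Y_s$ decreases. Chebyshev's association inequality gives $0<\psi_\rho(s)\le\psi_0(s)\le1$.

For $h>0$ we have $\theta>0$, so $u,w\in(0,\tau]$. Since $u$ is concave in $h\ge0$, we also get $w\le\rho\,u(h+w)\le\rho(u+jw)$. Equivalently,
\begin{equation}\label{eq:apriori}
\frac{r}{1+rj}\le\rho ,
\end{equation}
which is the stated upper bound on $r$.

As $h\to\infty$, \eqref{eq:wu} shows that $w/\tau\to\rho$ and $u/\tau\to1$, uniformly for bounded $\tau$. The functions $w$ and $u$ are smooth up to $\tau=0$, odd in $h$, and zero at $\tau=0$. At $\tau=0$ they satisfy $w_\tau=\rho b$ and $u_\tau=b$. Thus $r$ extends to a smooth function of $(h,\tau)\in\mathbb R\times[0,\infty)$ that is even in $h$. It is continuous up to $h=\infty$, and $r=\rho$ when $\tau=0$ or $h=\infty$.

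\emph{Step 3: the evolution of $r$.}
Since $e^{\alpha\Phi}$ solves the heat equation, $\Phi_\tau=(\Phi_{\theta\theta}+\alpha\Phi_\theta^2)/2$. Put
\[
\zeta=\frac1{\theta_h}=\frac1{1+rj+ur_h},\qquad\text{so that}\quad\Phi_{\theta\theta}=v\zeta .
\]
Differentiating $\Phi_\theta=b$ in $\tau$ at fixed $h$ gives $w_\tau=\zeta^2w_{hh}/2+b(\zeta-\alpha)$. We substitute $w=ru$, $u_\tau=bJ_v$ and $j_h=-2bvj_v$ to obtain
\begin{equation}\label{eq:pde}
r_\tau=\frac{\zeta^2}{2}\Big(r_{hh}+\frac{2j}{u}r_h\Big)+\frac{\zeta-\alpha-r(1-j)+r(1-\zeta^2)vj_v}{2I_v}.
\end{equation}
At $h=0$, the term $2jr_h/u$ is read as its limit $2r_{hh}$. Wherever $r_h=0$, the last fraction equals $B(r,h)$, where
\[
B(\mu,h)=\frac{A}{2I_v},\qquad A=z-\alpha-\mu(1-j)+\mu(1-z^2)vj_v,\qquad z=\frac1{1+\mu j}.
\]
Hence $r_\tau\le B(r,h)$ at a local maximum of $r(\cdot,\tau)$, and $r_\tau\ge B(r,h)$ at a local minimum. The function $B$ is continuous up to $h=\infty$, where $r_\tau=0=B(\rho,\infty)$.

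\emph{Step 4: monotonicity of $B$.}
Let $\mu\ge0$. By \eqref{eq:jv},
\[
A_\mu=-jz^2-(1-j)+vj_v(1+z^2-2z^3)\le-jz^2-(1-j)+j(1-j)(1+z^2)\le0 .
\]
So $B$ is nonincreasing in $\mu$.

Now suppose $\mu z\le\rho$. Then $z-\alpha=\rho-\mu jz\ge\mu z(1-j)$, and thus
\[
A\ge-\mu(1-z)(1-j)+\mu(1-z^2)vj_v\ge-\mu(1-z^2)J_v .
\]
Direct differentiation gives $A_v=-\mu(1-z^2)J_{vv}+2\mu^2z^3vj_v^2$. Together with \eqref{eq:curv}, this yields
\[
2I_vB_v=A_v-A\,I_{vv}/I_v\ge2\mu^2z^3vj_v^2 .
\]
Therefore $B_h\le0$ for $h\ge0$ whenever $\mu z\le\rho$, with strict inequality if also $\mu,h>0$.

\emph{Step 5: the maximum principle.}
Fix $\eta,\tau_0>0$. Suppose that $r(h_2,\tau)-r(h_1,\tau)-\eta\tau$ has a positive maximum over $0\le h_1\le h_2\le\infty$ and $0\le\tau\le\tau_0$. At a maximizer we have $\tau>0$, $h_1<h_2$ and $r_1<r_2$, where $r_k=r(h_k,\tau)$. The point $h_1$ is a local minimum of $r(\cdot,\tau)$. The point $h_2$ is a local maximum or is infinite.

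Moreover, $0\le r_1\le r$ on $[h_1,h_2]$. By \eqref{eq:apriori}, the value $\mu=r_1$ satisfies $\mu z\le\rho$ on this whole interval. Steps 3 and 4 give
\[
\eta\le r_\tau(h_2,\tau)-r_\tau(h_1,\tau)\le B(r_2,h_2)-B(r_1,h_1)\le B(r_1,h_2)-B(r_1,h_1)\le0,
\]
a contradiction. Hence $r_h\le0$ for all $h,\tau>0$.

If $r_h=0$ at such a point, then $r_h$ has an interior maximum there, so $r_{h\tau}=r_{hh}=0$ and $r_{hhh}\le0$. Differentiating \eqref{eq:pde} in $h$ gives $0=\zeta^2r_{hhh}/2+B_h<0$, which is impossible. Thus $r_h<0$, and $r>\rho$ follows from the limit at $h=\infty$.
\end{IEEEproof}

\subsection{Converse Bound for All Codes and Receivers}

Fix a code and a receiver that satisfy \eqref{eq:req}. Let $\bX$ be the transmitted codeword, and let $Y_i=\tau X_i+\sqrt\tau N_i$. As in the converse for degraded broadcast channels \cite{gallager}, we condition on past outputs. Define
\[
b_i=\E[X_i\mid Y^{i-1}],\qquad \delta_i=|b_i|-b^*,\qquad \Pi=\sum_{i=1}^n\delta_i^2 .
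\]
The information density of the code is $\imath(\bX;\bY)=\sum_i\imath_{b_i}(X_i,Y_i)$. The bound of Verd\'u and Han \cite{vh} states that
\begin{equation}\label{eq:vh}
P_\mathrm{IE}\ge\Pr\{\imath(\bX;\bY)\le\ln M-t\}-e^{-t}.
\end{equation}
Let $s_i\in\{\pm1\}$ be the sign of $b_i$, with $s_i=1$ if $b_i=0$. We write $\tilde X_i=s_iX_i$, $\tilde Y_i=s_iY_i$ and $U=\sum_i(\tilde X_i-b^*)$.

We use one concentration inequality repeatedly. Let $d_i$ be martingale differences whose conditional moment generating functions are at most $s\mapsto e^{Ks^2w_i^2}$, with predictable $w_i$. Markov's inequality for the exponential supermartingale shows that, for each fixed $\eta>0$,
\begin{equation}\label{eq:conc}
\Big|\sum_id_i\Big|\le\eta\sum_iw_i^2+Kt/\eta\qquad\text{except with probability }Ke^{-3t}.
\end{equation}
The bound also holds for $d_i=w_i(X_i-b_i)$ when $w_i$ is a function of $Y^{i-1}$, although these need not be martingale differences. Indeed,
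\[
\tau(X_i-b_i)=(Y_i-\tau b_i)-\sqrt\tau N_i .
\]
The first term is a sub-Gaussian martingale difference for the filtration generated by $Y^i$. The second is one for the filtration generated by $(\bX,Y^i)$.

The detection requirements enter through a change of measure.

\begin{lem}\label{lem:com}
Let each $Z_i$ be generated from $Y^i$ and fresh randomness. Suppose that $Z_i$ has conditional density $q_i$ given $Y^{i-1}$, and conditional density $T_i$ given $(\bX,Y^{i-1})$. Put
\[
\Lambda_0=\sum_i\ln\frac{q_i(Z_i)}{\Wo(Z_i)},\qquad \Lambda_1=\sum_i\ln\frac{T_i(Z_i)}{W_{X_i}(Z_i)}.
\]
Then, for every $s$,
\[
\Pr\{\bZ\in\mathcal A,\ \Lambda_0\le n\EF-s\}\le e^{-s},\qquad
\Pr\{\bZ\notin\mathcal A,\ \Lambda_1\le n\EM-s\}\le e^{-s}.
\]
\end{lem}

\begin{IEEEproof}
Further conditioning on $Z^{i-1}$ changes neither density. Integrating out $Z_n,\dots,Z_1$ in turn gives $\E[1\{\bZ\in\mathcal A\}e^{-\Lambda_0}]\le P_\mathrm{FA}$. The same computation conditional on $\bX$, followed by averaging, gives $\E[1\{\bZ\notin\mathcal A\}e^{-\Lambda_1}]\le P_\mathrm{MD}$. Now apply Markov's inequality.
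\end{IEEEproof}

\begin{prop}\label{prop:path}
Let $b^*>0$. For every code and receiver satisfying \eqref{eq:req}, the pair $(\bX,\bY)$ can be coupled with $S$ so that w.h.p.
\[
\imath(\bX;\bY)\le nC+S-c\,\Pi+O(t).
\]
\end{prop}

\begin{IEEEproof}
\emph{Step 1: a chain from noise to a packet.}
For $1\le i\le n$ and $0\le k\le n$, generate $Z_{i,k}$ from $Y_i$ with the kernel of Lemma~\ref{lem:tilt}(iii) for the pair $(k/n,b_i)$. A vector $\mathbf a\in\{0,1/n,\dots,1\}^n$ selects the word $\bZ(\mathbf a)=(Z_{i,na_i})_i$. Lemma~\ref{lem:com} applies to this word. Its sums $\Lambda_0(\mathbf a)$ and $\Lambda_1(\mathbf a)$ consist of the terms $\lambda_0$ and $\lambda_1$ for the pairs $(a_i,b_i)$.

Start from $\mathbf a=\mathbf 0$ and raise the entries cyclically, one at a time, by $1/n$ until $\mathbf a=\mathbf 1$. We call the resulting $n^2+1$ vectors \emph{schedules}. The entries of one schedule differ by at most $1/n$. The following events hold together w.h.p.
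\begin{itemize}
\item $\bZ(\mathbf 0)$ is rejected, since it is distributed as an empty slot. $\bZ(\mathbf 1)$ is accepted, since it is distributed as $\bY$.
\item Every accepted schedule has $\Lambda_0>n\EF-3t$, and every rejected schedule has $\Lambda_1>n\EM-3t$. This follows from Lemma~\ref{lem:com} and the union bound.
\item All $|Z_{i,k}|$ are at most $3t$, because $\E e^{|Z_{i,k}|}\le K$ by Lemma~\ref{lem:tilt}(ii). Hence all terms $\lambda_0,\lambda_1$ are $O(t)$.
\end{itemize}
On these events, some rejected schedule $\mathbf a$ is followed by an accepted one. The biases $b_i$ do not depend on the schedule, so the two sums $\Lambda_0$ differ in a single term. Thus $\mathbf a$ satisfies both
\[
\Lambda_0(\mathbf a)\ge n\EF-O(t)\qquad\text{and}\qquad\Lambda_1(\mathbf a)\ge n\EM-O(t).
\]
We add these inequalities with weights $1-a_1$ and $a_1$. Using $|a_i-a_1|\le1/n$ and Lemma~\ref{lem:tilt}(i), we get
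\[
\sum_i\big[g_{a_i,b_i}(X_i)-e(a_i)\big]\ge-O(t).
\]
We have $g_{\alpha,b}\le\alpha(1-\alpha)\tau/2$ and $e(\alpha)\ge\min\{\EF,\EM\}$. If the constant in $t\le cn$ is small enough, all $a_i$ therefore lie in a fixed compact interval $\mathcal I\subset(0,1)$. By \eqref{eq:tight},
\begin{equation}\label{eq:det}
\sum_i\big[g_{a_i,b_i}(X_i)-G_{a_i}(b^*)\big]\ge-O(t).
\end{equation}
The schedule $\mathbf a$ is random. This does no harm below, because \eqref{eq:conc} holds w.h.p.\ simultaneously for all schedules with entries in $\mathcal I$.

\emph{Step 2: the conditional means.}
For $\alpha\in\mathcal I$, put $\kappa_\alpha=-I'(b^*)/G_\alpha'(b^*)>0$ and
\[
F_\alpha(b)=I(b)-C+\kappa_\alpha\big[G_\alpha(b)-G_\alpha(b^*)\big].
\]
This function is even and vanishes at $b^*$. For $0<b<1$, its derivative is $-I'(b)\,[r(b)/r(b^*)-1]$. By Lemma~\ref{lem:mgl}, $b^*$ is its only maximizer on $[0,1]$, its second derivative is negative there, and its first derivative is bounded. By compactness, uniformly in $\alpha\in\mathcal I$,
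\[
F_\alpha(b_i)\le-c\,\delta_i^2,\qquad |F_\alpha'(b_i)|\le K|\delta_i| .
\]
From \eqref{eq:Db} and the definition of $g$,
\[
D_{b_i}(X_i)-C+\kappa_{a_i}\big[g_{a_i,b_i}(X_i)-G_{a_i}(b^*)\big]=F_{a_i}(b_i)+F_{a_i}'(b_i)(X_i-b_i).
\]
We sum over $i$. On the left, \eqref{eq:det} applies because $\kappa_{a_i}=\kappa_{a_1}+O(1/n)$ and the brackets are bounded. On the right, we use \eqref{eq:conc} with a small $\eta$. This gives, w.h.p.,
\begin{equation}\label{eq:mean}
\sum_iD_{b_i}(X_i)\le nC-c\,\Pi+O(t).
\end{equation}

\emph{Step 3: the fluctuations.}
Let $\xi_i=\imath_{b^*}(\tilde X_i,\tilde Y_i)-D_{b^*}(\tilde X_i)$. By symmetry, $\imath_{b_i}(X_i,Y_i)=\imath_{|b_i|}(\tilde X_i,\tilde Y_i)$. The derivative of $\imath_{|b_i|}(x,y)-\imath_{b^*}(x,y)$ in $y$ is
\[
\tanh(y+\artanh b^*)-\tanh(y+\artanh|b_i|).
\]
Its absolute value is at most $K|\delta_i|$, since $b^*<1$. By Gaussian concentration, \eqref{eq:conc} applies with $w_i=\delta_i$ to the martingale differences $\imath_{b_i}(X_i,Y_i)-D_{b_i}(X_i)-\xi_i$. Together with \eqref{eq:mean}, this gives, w.h.p.,
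\begin{equation}\label{eq:one}
\imath(\bX;\bY)\le nC+\sum_i\xi_i-c\,\Pi+O(t).
\end{equation}

\emph{Step 4: the composition.}
The product $\prod_ip_{s_ib^*}(Y_i)/p_{b_i}(Y_i)$ has mean one. By Markov's inequality and \eqref{eq:Db}, w.h.p.,
\begin{equation}\label{eq:two}
\imath(\bX;\bY)\le\sum_i\imath_{b^*}(\tilde X_i,\tilde Y_i)+t=nC+\sum_i\xi_i+I'(b^*)\,U+t .
\end{equation}
As $I'(b^*)<0$, this penalizes positive $U$. To bound negative $U$, we expand
\[
g_{\alpha,b_i}(X_i)-G_\alpha(b^*)=G_\alpha'(b^*)(\tilde X_i-b^*)+s_i\big[G_\alpha'(|b_i|)-G_\alpha'(b^*)\big](X_i-b_i)+O(\delta_i^2).
\]
The bracket is $O(|\delta_i|)$. Also, $G_{a_i}'(b^*)=G_{a_1}'(b^*)+O(1/n)$ and $G_{a_1}'(b^*)\ge c$. Hence \eqref{eq:det} and \eqref{eq:conc} imply that $-U\le K\Pi+O(t)$ w.h.p. If $U<0$, we insert this bound into \eqref{eq:one}. If $U\ge0$, we average \eqref{eq:one} and \eqref{eq:two}. In both cases,
\begin{equation}\label{eq:three}
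\imath(\bX;\bY)\le nC+\sum_i\xi_i-c\,\Pi-c\,|U|+O(t).
\end{equation}

\emph{Step 5: the coupling.}
Both $s_i$ and $\tilde X_i$ are determined by $(\bX,Y^{i-1})$. We may therefore take the sequences $(N_l^{\pm})$ independent of $\bX$, and let $s_iN_i$ be the first unused element of the sequence with superscript $\tilde X_i$. Then
\[
\sum_i\xi_i=S_+(n_+)+S_-(n_-),
\]
where $n_x$ counts the positions with $\tilde X_i=x$. These counts satisfy $|n_x-k_x|\le|U|/2+1$. By \eqref{eq:conc} and the union bound, w.h.p.
\[
|S_x(k)-S_x(k_x)|\le\eta|k-k_x|+Kt/\eta\qquad\text{for all }k\le n\text{ and both }x.
\]
Thus $\sum_i\xi_i\le S+\eta|U|+O(t/\eta)$. Taking $\eta$ below the constant $c$ in \eqref{eq:three} completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{thm:main}]
If $b^*>0$, Proposition~\ref{prop:path} and \eqref{eq:kmt} give $\imath(\bX;\bY)\le nC+\sqrt{nV}N+O(t)$ w.h.p. If $b^*=0$, inequality \eqref{eq:two} still holds, $I'(0)=0$, and the $\xi_i$ are i.i.d.\ by symmetry. The same bound then follows from \cite{kmt}. In either case, \eqref{eq:vh} yields
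\[
\epsilon\ge Q\Big(\frac{nC-\ln M+Kt}{\sqrt{nV}}\Big)-Ke^{-t}.
\]
The claim follows from \eqref{eq:quant}.
\end{IEEEproof}

\section{Converse Bounds for Practical Schemes}

\subsection{Codes with a Preamble}

The next bound applies to any receiver, including HyPED and the optimal rule of \cite{wm14}.

\begin{thm}\label{thm:pre}
Under the assumptions of Theorem~\ref{thm:main}, let $b^*>0$. Suppose that all codewords agree in $n_\mathrm{p}$ positions, and that some receiver satisfies \eqref{eq:req} and $P_\mathrm{IE}\le\epsilon$. Then
\[
\ln M\le nC-\sqrt{nV}\,Q^{-1}(\epsilon)-c\,n_\mathrm{p}+Kt .
\]
\end{thm}

\begin{IEEEproof}
In each of these positions $|b_i|=1$, so $\Pi\ge(1-b^*)^2n_\mathrm{p}$. Keep this term in the preceding proof.
\end{IEEEproof}

\subsection{Decoder-aided Detection}

\begin{thm}\label{thm:dad}
Assume \eqref{eq:feas} and $b^*>0$. There is a $\delta>0$, depending only on $\tau,\EF,\EM$, such that the following holds for every $\epsilon\in(0,1)$ and all sufficiently large $n$. If a code with the rule \eqref{eq:dad}, for any threshold $\gamma$, satisfies \eqref{eq:req} and $P_\mathrm{IE}\le\epsilon$, then
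\[
\ln M\le n(C-\delta).
\]
\end{thm}

\begin{IEEEproof}
We find an $\eta>0$ such that $\Pr\{\Pi\le\eta n\}\to0$, uniformly over all codes that satisfy \eqref{eq:req} under DAD. Proposition~\ref{prop:path} with $t=\ln n$ then gives $\imath(\bX;\bY)\le n(C-c\eta/2)$ with probability tending to one. The theorem follows from \eqref{eq:vh} with $\delta=c\eta/4$.

To find $\eta$, we simulate three words from $\bY$. If $\Pi$ is small, the first must be accepted and the other two must be rejected. We show that no rule of the form \eqref{eq:dad} can do this.

\emph{Step 1: the boundary channel.}
Let $\alpha=\alpha^*$, and let $h,\theta,T,q$ belong to $(\alpha,b^*)$. Let $X-Y-Z$ be the Markov chain of Lemma~\ref{lem:tilt}(iii) with $X\sim P_{b^*}$. Differentiating \eqref{eq:G} in $\alpha$ gives
\[
G_\alpha(b^*)-\alpha\,\partial_\alpha G_\alpha(b^*)=\E\lambda_0(Z).
\]
By \eqref{eq:tight}, $G_\alpha(b^*)=e(\alpha)$ and $\partial_\alpha G_\alpha(b^*)=e'(\alpha)$. With Lemma~\ref{lem:tilt}(i), we conclude that
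\begin{equation}\label{eq:bdry}
D(q\Vert\Wo)=\EF,\qquad \E\,D\big(T(\cdot|X)\Vert W_X\big)=\EM .
\end{equation}

We have $\E[X|Y]=\tanh(Y+h)$ and $\E[X|Z]=\tanh(Z+\theta)$. Let $R$ be the increasing bijection of $\mathbb R$ that maps $p_{b^*}$ to $q$. Put
\[
\Gamma_0=\E[XZ]=\E[Z\tanh(Y+h)],\qquad \Gamma_1=\E[XR(Y)]=\E[R(Y)\tanh(Y+h)].
\]
By the rearrangement inequality, $\Gamma_0\le\Gamma_1$, with equality only if $Z=R(Y)$ almost surely. In that case $\E[X|Y]=\E[X|Z]$, so $Z$ would be a shift of $Y$. Then $T(\cdot|x)$ would be Gaussian, which contradicts \eqref{eq:T}. Hence $\Gamma_0<\Gamma_1$. Also $\Gamma_0>0$, because $\operatorname{Cov}(X,Z)\ge0$ and $\E Z=\alpha\tau b^*>0$.

\emph{Step 2: a perturbation toward noise.}
Fix $\Gamma\in(\Gamma_0,\Gamma_1)$. Choose a smooth, compactly supported $\chi\ge0$ with $\E\chi(Z)=1$, supported where $\tanh(z+\theta)>\Gamma_0/\Gamma$. Put $f(z)=z-\Gamma\chi(z)$, and let $q_\beta$ be the density of $Z+\beta f(Z)$. For small $\beta$,
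\[
D(q_\beta\Vert\Wo)=\E\big[\ln q(Z)-\ln(1+\beta f'(Z))-\ln\Wo(Z+\beta f(Z))\big].
\]
Integration by parts, with $(\ln q)'(z)=\alpha\tanh(z+\theta)-z/\tau$, shows that the derivative at $\beta=0$ is
\[
\E[Zf(Z)/\tau-f'(Z)]=\alpha\,\E[f(Z)\tanh(Z+\theta)]=\alpha\big(\Gamma_0-\Gamma\,\E[\chi(Z)\tanh(Z+\theta)]\big)<0 .
\]
We fix a small $\beta>0$ with $D(q_\beta\Vert\Wo)<\EF$.

\emph{Step 3: three simulated words.}
For a small $\nu>0$, define three variables:
\begin{itemize}
\item $Z^\mathrm{A}$ equals $Y$ with probability $\nu$, and $Z$ otherwise.
\item $Z^\mathrm{B}$ is a fresh sample of $\Wo$ with probability $\nu$, and $R(Y)$ otherwise.
\item $Z^\mathrm{C}=Z+\beta f(Z)$.
\end{itemize}
By \eqref{eq:bdry} and convexity, the channel from $X$ to $Z^\mathrm{A}$ has average divergence below $\EM$ from $W$. The densities of $Z^\mathrm{B}$ and $Z^\mathrm{C}$ have divergence below $\EF$ from $\Wo$.

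Apply this construction to each $\tilde Y_i$, with fresh randomness, and multiply the results by $s_i$. This gives words $\bZ,\bZ^\mathrm{A},\bZ^\mathrm{B},\bZ^\mathrm{C}$. The remaining statements hold on the event $\Pi\le\eta n$, up to an event whose probability tends to zero uniformly over the codes.

By \eqref{eq:conc} and the Cauchy--Schwarz inequality,
\[
|U|\le\sqrt{n\Pi}+\Big|\sum_is_i(X_i-b_i)\Big|\le2n\sqrt\eta .
\]
Consider any fixed square-integrable function of the single-letter variables. Evaluate it in each position before the multiplication by $s_i$, with $\tilde X_i$ in the role of $X$. Subtracting its conditional mean given $\tilde X_i$ leaves martingale differences of bounded variance. The conditional means are affine in $\tilde X_i$. So the empirical average differs from the single-letter mean by at most a multiple of $\sqrt\eta$, with a factor that depends on the function.

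Moreover, $P_{|b_i|}\le(1+K|\delta_i|)P_{b^*}$. Up to the sign $s_i$, the conditional densities $q_i$ of Lemma~\ref{lem:com} are thus at most $1+K|\delta_i|$ times the single-letter densities. This adds at most $Kn\sqrt\eta$ to $\Lambda_0$.

Let $\eta$ be small enough, depending on $\nu$. Then $\Lambda_1/n$ stays below $\EM$ by a fixed margin for $\bZ^\mathrm{A}$. Likewise, $\Lambda_0/n$ stays below $\EF$ by a fixed margin for $\bZ^\mathrm{B}$ and $\bZ^\mathrm{C}$. By Lemma~\ref{lem:com}, $\bZ^\mathrm{A}$ is accepted, while $\bZ^\mathrm{B}$ and $\bZ^\mathrm{C}$ are rejected. In addition, with $K$ independent of $\nu$,
\[
\bX^\mathrm{T}\bZ^\mathrm{B}\ge n(\Gamma_1-K\nu),\qquad
\Vert\bZ^\mathrm{A}-\bZ\Vert_1\le K\nu n,\qquad
\sum_i\chi(s_iZ_i)\le n(1+\nu).
\]

\emph{Step 4: the contradiction.}
Since $\bZ^\mathrm{B}$ is rejected and $\bX$ is a codeword, $\gamma>n(\Gamma_1-K\nu)$. Since $\bZ^\mathrm{A}$ is accepted, some codeword $\hat{\mathbf x}$ satisfies $\hat{\mathbf x}^\mathrm{T}\bZ\ge\gamma-K\nu n$. Therefore
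\[
\hat{\mathbf x}^\mathrm{T}\bZ^\mathrm{C}\ge(1+\beta)\,\hat{\mathbf x}^\mathrm{T}\bZ-\beta\Gamma\sum_i\chi(s_iZ_i)\ge\gamma+n\big[\beta(\Gamma_1-\Gamma)-K\nu\big].
\]
For small $\nu$ this exceeds $\gamma$, although $\bZ^\mathrm{C}$ is rejected. Hence $\Pr\{\Pi\le\eta n\}\to0$.
\end{IEEEproof}

\subsection{Comparison with Earlier Bounds}

The optimal rate has a simple form near the smallest feasible blocklength. Integrating the bounds of Lemma~\ref{lem:mgl} from $b$ to $1$ gives
\[
I(b)\le\frac\tau2-\frac{G_\alpha(b)}{\alpha(1-\alpha)}\le\frac{I(b)}{1-j(b)}.
\]
With \eqref{eq:minalpha} and \eqref{eq:tight}, a detection-limited system therefore satisfies
\[
\big(1-j(b^*)\big)\,\Theta\le C\le\Theta,\qquad \Theta=\frac\tau2-\big(\sqrt{\EF}+\sqrt{\EM}\big)^2 .
\]
The condition $\Theta\ge0$ is the exponential form of the blocklength bound in \cite[Th.~1]{source}. If $\Theta\to0$ at fixed $\tau$, then $b^*\to1$ and $C/\Theta\to1$.

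For comparison, the false alarm and missed detection bounds for DAD in \cite[Th.~2]{source} allow rates up to $(\sqrt{\tau/2}-\sqrt{\EM})^2-\EF$. When $\EF=\EM$, this is asymptotically $\Theta/2$. Near the threshold, the optimal rate is thus twice the rate guaranteed by that bound.

Theorem~\ref{thm:dad} does not conflict with the good performance of DAD observed in \cite{source} at blocklengths below $100$. It concerns large $n$, and we have not estimated the gap $\delta$ numerically.

\section{Conclusion and Outlook}

For the BI-AWGN channel with positive, strictly feasible false alarm and missed detection exponents, we determined the largest $\ln M$ for JDD up to a logarithmic term. To this accuracy, the detection requirements only fix the composition of the codewords, and the detector can work without the codebook. When detection limits the rate, preambles cost nats in proportion to their length and DAD loses a fixed amount of rate.

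The constants in the remainder are not optimized, so Theorem~\ref{thm:main} is not a numerical bound for a given short blocklength. Finding the exact coefficient of $\ln n$ would be the next step in that direction. The exact optimal rate of DAD also remains to be found. Larger constellations need a new argument, because Lemma~\ref{lem:tilt}(iii) relies on the input being binary.

\end{document}
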